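# Oracle Shrinkage Estimation Over All Quantile Levels in Sparse Linear Quantile Regression Without Density Conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

Peng, Xu and Kutner (2014) proved an oracle property for a uniform adaptive LASSO when conditional quantiles are linear over an interval of levels. Their theorem and its high-dimensional successors keep the interval away from 0 and 1 and require a smooth, positive conditional density. We remove both restrictions by changing the adaptive weights. We assume bounded covariates with restricted eigenvalue-type conditions, and tune the method with an upper bound on the number $s$ of relevant covariates among $p$. With $n$ observations, $s\log(np)$ may be as large as a small multiple of $n$. Under an explicit signal condition, the new estimator coincides with the oracle estimator at all levels at once, with high probability. The interval may be the whole of $(0,1)$, and the response may be discrete or have no moments. In a fixed model the signal condition holds automatically for large $n$. For effects that persist over sufficiently long intervals, and under a stronger form of the design condition, the required signal does not depend on $s$. When $p$ is at least a power of $n$, a lower bound matches this requirement for locally regular quantile functions, in the center and in the tails.

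**Keywords** Adaptive-LASSO; High dimension; Oracle property; Quantile regression; Tail effects; Variable selection

## 1 Introduction

A covariate can matter for one part of the response distribution and not for the rest. The part in question is often a tail, as when a risk factor shortens only the shortest survival times. Quantile regression (Koenker and Bassett, 1978) describes such effects through the model

$$Q_Y(\tau\mid Z)=Z^T\beta_0(\tau),\qquad \tau\in\Delta=(\tau_L,\tau_U). \tag{1}$$

Here $Q_Y(\cdot\mid Z)$ is the left-continuous conditional quantile function of $Y$, and $Z$ is a $p\times1$ vector whose first component is 1. We allow $0\le\tau_L<\tau_U\le1$. Writing $u^{(j)}$ for the $j$th component of $u$, the goal of variable selection is to recover

$$S=\{1\}\cup\{j:\beta_0^{(j)}(\tau)\ne0\text{ for some }\tau\in\Delta\},\qquad s=|S|.$$

Peng, Xu and Kutner (2014) approached this problem with an adaptive LASSO (Zou, 2006) whose weights depend on the supremum over $\tau$ of a pilot estimator. Their Theorem 2 gives consistent selection and the same Gaussian limit as the oracle estimator, which knows $S$. It assumes fixed $p$, $0<\tau_L<\tau_U<1$, Lipschitz coefficients, and a conditional density that is Lipschitz and bounded away from zero near the modeled quantiles.

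Zheng, Peng and He (2015) extended the theory to $p\gg n$ under similar density conditions and $s^2\log p=o(n)$. The strongest result we know of is due to Jacobson, Ham and Sherwood (2026), whose folded-concave procedure equals the unpenalized oracle uniformly in $\tau$ with probability tending to one. They assume levels bounded away from 0 and 1, a smooth density bounded above and below, and $s^2\log p=O(n^\alpha)$ for some $\alpha<1$. Each relevant coefficient must have a supremum of larger order than $\{s\log(p\vee n)/n\}^{1/2}$. At a single central level, Tan, Wang and Zhou (2022) reach signals of order $(\log p/n)^{1/2}$ by smoothing the loss, again under density conditions.

Work on the tails has mainly concerned estimation. Chernozhukov (2005) derived limit laws in fixed dimension. Tang, Wang and Li (2024) bounded the error of $l_1$-penalized quantile regression for Pareto-type tails, at levels where $1-\tau$ is at least of order $(s\log p/n)^{1/2}$.

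In this paper, we prove an oracle property that covers the center and both tails together. For bounded covariates satisfying the design condition of Section 2.2, and with tuning based on an upper bound for $s$, it improves the uniform results above in three ways.

1. The range $\Delta$ may be $(0,1)$. A sufficiently large effect is detected even if it is confined to a tail of probability of order $s\log(np)/n$.
2. Nothing is assumed about the conditional law of $Y$ beyond (1) and a signal condition. The coefficient functions may jump or be unbounded.
3. The sample size need only exceed a multiple of $s\log(np)$. Under the earlier density conditions, a supremum of order $\{s\log(np)/n\}^{1/2}$ still suffices. For sufficiently persistent effects, and under a stronger form of the design condition, the factor $s^{1/2}$ disappears.

The main idea is to let the monotonicity of conditional quantiles replace the density assumption. Observations whose conditional ranks are near $\tau$ lie between two neighboring quantile hyperplanes, and they force the loss to grow once a candidate hyperplane moves farther than that gap. The average gap therefore bounds the estimation error. We show that the data bracket this gap without any smoothness, which supplies a valid scale at every level.

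## 2 The Proposed Methods

### 2.1 Uniform adaptive-LASSO estimation with standardized weights

Let $(Y_i,Z_i)$, $i=1,\dots,n$, be independent copies of $(Y,Z)$, and let $\bar Z$ be the mean of the $Z_i$. We write $\|\cdot\|$ for the Euclidean norm and $x_+$, $x_-$ for positive and negative parts. Put $L=\log(np)$ and $\sigma(\tau)=\{\tau(1-\tau)\}^{1/2}$. With $\rho(x;\tau)=\tau x+x_-$, define

$$W_n(\beta;\tau)=\sum_{i=1}^n\rho(Y_i-Z_i^T\beta;\tau),\qquad W_{n,\lambda}(\beta;\tau)=W_n(\beta;\tau)+\lambda\sum_{j=2}^pw_{n,j}|\beta^{(j)}|. \tag{2}$$

An oracle estimator minimizes $W_n(\cdot\,;\tau)$ over vectors supported on $S$.

Peng et al (2014) take $1/w_{n,j}$ to be the supremum over $\Delta$ of the absolute unpenalized coefficient, and require $\lambda_n=o(n^{1/2})$. This choice does not carry over to the full range.

**Proposition 1.** *Let $p=2$ and $\Delta=(0,1)$. Let $Z^{(2)}$ be a fair random sign, and let $Y$ be standard exponential and independent of $Z$. With the weights of Peng et al (2014) and any $\lambda_n=o(n^{1/2})$, the irrelevant covariate is selected with probability tending to one.*

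We construct new weights in three steps, using tuning parameters $d$, $R$ and $\gamma$. The parameter $d$ bounds a multiple of $s$, $R$ refers to the design condition below, and $\gamma$ is a threshold.

*Step 1: pilot fits.* Let

$$m=\lfloor\{n/(dL)\}^{1/2}\rfloor,\qquad t_k=\sin^2\{\pi k/(2m)\},\quad 0\le k\le m.$$

Put $h_k=t_k-t_{k-1}$, $\sigma_k=\sigma(t_k)$ and $\mathcal G=\{k:t_{k-5},t_{k+5}\in\Delta\}$. For $t_k\in\Delta$, let $\tilde\beta_k$ be any minimizer of

$$W_n(\beta;t_k)+\mu_k\sum_{j=2}^p|\beta^{(j)}|,\qquad \mu_k=30\sigma_k(nL)^{1/2}. \tag{3}$$

This is $l_1$-penalized quantile regression with the level-dependent penalty of Belloni and Chernozhukov (2011).

*Step 2: integrated effects.* For $k<l$ in $\mathcal G$, we estimate $\theta_{kl}=\int_{t_k}^{t_l}\beta_0(\tau)\,d\tau$. Define $\tilde\theta_{kl}=\sum_{k'=k+1}^lh_{k'}\tilde\beta_{k'}$ and

$$V_{i,kl}=\rho(Y_i-Z_i^T\tilde\beta_k;t_k)-\rho(Y_i-Z_i^T\tilde\beta_l;t_l)+(t_l-t_k)Y_i. \tag{4}$$

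Let $e_j$ be the $j$th unit vector. For $j\ge2$, choose $a_j=(a_{1j},\dots,a_{nj})^T$, as a function of the covariates alone, to minimize

$$\|a\|_\infty+R\,\Big\|n^{-1}\sum_ia_iZ_i-e_j\Big\|_\infty$$

over $a\in\mathbb R^n$. Then set

$$\hat\theta_{kl}^{(j)}=\tilde\theta_{kl}^{(j)}+n^{-1}\sum_{i=1}^na_{ij}(V_{i,kl}-Z_i^T\tilde\theta_{kl}). \tag{5}$$

The response (4) is the orthogonal response used for tail and interquantile expectations by Barendse (2020), and for high-dimensional expected shortfall by Zhang et al (2025). The correction (5) follows Zhang and Zhang (2014), Javanmard and Montanari (2014), and Athey, Imbens and Wager (2018).

*Step 3: standardization.* For $k\le l$ in $\mathcal G$, let $\hat D_{kl}=\{\bar Z^T(\tilde\beta_{l+3}-\tilde\beta_{k-3})\}_+$, and let $\sigma_{kl}$ be the maximum of $\sigma$ on $[t_k,t_l]$. Define

$$\hat r_{kl}=\nu\sigma_{kl}\hat D_{kl}+m^{-1}(\sigma_k\hat D_{kk}+\sigma_l\hat D_{ll}),\qquad \nu=(1+d/R)(L/n)^{1/2}. \tag{6}$$

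The proposed weights are

$$w_{n,j}=(2-T_j/\gamma)_+,\qquad T_j=\max_{k<l\text{ in }\mathcal G}|\hat\theta_{kl}^{(j)}|/\hat r_{kl}. \tag{7}$$

Here $0/0=0$, $x/0=\infty$ for $x>0$, and an empty maximum is 0.

Regression quantiles evaluated at $\bar Z$ were studied by Bassett and Koenker (1982) and Jurečková, Picek and Schindler (2020). Differences of fitted quantiles are a classical scale estimate (Hendricks and Koenker, 1992). The scan over intervals is in the spirit of Dümbgen and Spokoiny (2001). The map from $T_j$ to $w_{n,j}$ is the derivative of the penalty of Zhang (2010), which Jacobson et al (2026) also apply to a statistic pooled over levels.

The proposed estimator $\hat\beta(\tau)$ is any minimizer of $W_{n,\lambda}(\cdot\,;\tau)$ with weights (7) and any $\lambda\ge n$. The selected model is $\hat S=\{1\}\cup\{j:T_j>\gamma\}$. Every optimization above is a linear program.

### 2.2 Oracle results

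Our regularity conditions concern only the covariates.

**C1** $\max_j|Z^{(j)}|\le1$ almost surely.

**C2** There are $\kappa,K>0$ such that (i) $E|Z^T\delta|\ge\kappa\|\delta\|$ whenever $\|\delta\|_1\le R\|\delta\|$; (ii) $E(Z^T\delta)^2\le K^2\|\delta\|^2$ whenever $\delta$ is supported on $S$.

Condition C2(i) is a first-moment form of a restricted eigenvalue condition. Since $(EX^2)^2\le E|X|\,E|X|^3$, it follows from the second-moment form on the same set together with a bound on standardized third moments. For fixed $p$, both conditions hold for every $R$, after rescaling, whenever $Z$ is bounded and $E(ZZ^T)$ is positive definite.

The tuning parameters will satisfy

$$d\ge C_0s,\qquad 169\,dL\le n,\qquad d^{1/2}\le R\le(n/L)^{1/2}. \tag{8}$$

The scale of the problem is described by the nondecreasing function $q(\tau)=E(Z)^T\beta_0(\tau)$. For $u<v$ in $\Delta$, the vector $\beta_0(v)-\beta_0(u)$ is supported on $S$, and its inner product with $Z$ is nonnegative. Hence C2(i) gives

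$$\kappa\|\beta_0(v)-\beta_0(u)\|\le q(v)-q(u). \tag{9}$$

Let $r_{kl}$ be the nonrandom quantity obtained from (6) by replacing each $\hat D_{k'l'}$ with $q(t_{l'+5})-q(t_{k'-5})$.

**Theorem 1.** *Assume (1) and C1–C2. There are constants $C_0\ge16$ and $C_1\ge1$, depending only on $\kappa$ and $K$, such that under (8), with probability at least $1-1/n$,*

$$|\hat\theta_{kl}^{(j)}-\theta_{kl}^{(j)}|\le C_1\hat r_{kl}\quad\text{and}\quad\hat r_{kl}\le2r_{kl}$$

*for all $2\le j\le p$ and all $k<l$ in $\mathcal G$.*

To state the oracle property, consider an interval $I=[u,v]\subset\Delta$ of length $|I|>0$. Put $\sigma_I=\max_I\sigma$ and $\Lambda(I)=\{q(v)-q(u)\}/|I|$. For regular distributions, $\Lambda(I)$ is an average reciprocal density. Define

$$b_n(I)=\Lambda(I)\Big\{\Big(1+\frac dR\Big)\sigma_I\Big(\frac Ln\Big)^{1/2}+\frac{\sigma_I^2\,dL}{n|I|}\Big\}. \tag{10}$$

We call covariate $j$ *detectable* if, for some such interval and one choice of sign,

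$$|I|\ge C_2\sigma_I(dL/n)^{1/2}\quad\text{and}\quad\inf_{\tau\in I}\{\pm\beta_0^{(j)}(\tau)\}>C_2\gamma\,b_n(I). \tag{11}$$

The interval may depend on $j$ and need not be known.

**Theorem 2.** *Assume (1), C1–C2 and (8), and let $\gamma\ge C_1$. There are constants $C_2\ge8$ and $C_3$, depending only on $\kappa$ and $K$, such that the following hold together with probability at least $1-2/n$.*

*(i) (selection) $\hat S\subset S$, and $\hat\beta^{(j)}(\tau)=0$ for all $j\notin S$ and $\tau\in\Delta$. Every detectable covariate belongs to $\hat S$.*

*(ii) (oracle property) If every $j\in S\setminus\{1\}$ is detectable, then $\hat S=S$. Moreover, for every $\tau\in\Delta$, the minimizers of $W_{n,\lambda}(\cdot\,;\tau)$ are exactly the oracle estimators.*

*(iii) (estimation) Under the condition of (ii), let*

$$\eta(\tau)=C_3\{\sigma(\tau)(s\log n/n)^{1/2}+s\log n/n\}.$$

*For every $\tau$ with $\tau\pm\eta(\tau)\in\Delta$,*

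$$\|\hat\beta(\tau)-\beta_0(\tau)\|\le C_3\big[q\{\tau+\eta(\tau)\}-q\{\tau-\eta(\tau)\}\big].$$

In a fixed model the signal condition can be dropped.

**Corollary 1.** *Let $p$ and the law of $(Y,Z)$ be fixed. Assume (1), C1, and that $E(ZZ^T)$ is positive definite. Take $R=(n/L)^{1/2}$, and let $d,\gamma\to\infty$ with $\gamma^2d\log n/n\to0$. With probability tending to one, $\hat\beta(\tau)$ is an oracle estimator for every $\tau\in\Delta$, and*

$$\{j\ge2:\sup_{\tau\in\Delta}|\hat\beta^{(j)}(\tau)|>0\}=S\setminus\{1\}.$$

Every limit law of the oracle estimator therefore passes to $\hat\beta$. This includes the Gaussian process limit under the conditions of Peng et al (2014), and the intermediate and extreme limits under those of Chernozhukov (2005).

Three cases explain (11).

*Peaks.* Suppose that $I=[u,v]$ meets the length requirement in (11). Since $\nu\le2(dL/n)^{1/2}$, we have $C_2b_n(I)\le3\{q(v)-q(u)\}$. By (9), covariate $j$ is then detectable if

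$$|\beta_0^{(j)}(\tau)|>(3\gamma+1/\kappa)\{q(v)-q(u)\}$$

at a single $\tau\in I$. Under the density conditions of the earlier uniform results, $q$ is Lipschitz. Take $|I|=C_2(dL/n)^{1/2}$, $d$ of order $s$, and $\gamma$ bounded. Provided $\Delta$ is longer than $I$, it suffices that $\sup_\Delta|\beta_0^{(j)}|$ exceed a multiple of $(sL/n)^{1/2}$.

*Persistent effects.* If $R\ge d$ and $|I|\ge d\sigma_I(L/n)^{1/2}$, then

$$b_n(I)\le3\Lambda(I)\sigma_I(L/n)^{1/2}, \tag{12}$$

which does not involve $s$.

*Tail effects.* For $t\le1/4$, the interval $I=[1-2t,1-t]$ meets the length requirement once $nt\ge2C_2^2dL$. If, for example, $q(\tau)=(1-\tau)^{-\alpha}$ on $I$ with fixed $\alpha>0$, and $R\ge d$, then $b_n(I)$ has order

$$t^{-\alpha}\big[\{L/(nt)\}^{1/2}+dL/(nt)\big].$$

### 2.3 Lower bounds

Let $p\ge3$, and let $Z^{(2)},\dots,Z^{(p)}$ be independent fair signs. Then $E(Z^T\delta)^2=\|\delta\|^2$ and $E(Z^T\delta)^4\le3\|\delta\|^4$. By Hölder's inequality, C1–C2 hold for every $R$ with $\kappa=3^{-1/2}$ and $K=1$.

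**Theorem 3.** *Under this design, let $q_0$ be a quantile function and let $\check S$ be any selection rule.*

*(i) (size of the effect) Let $I=[u,v]$ and $\zeta=\min(u,1-v)$ satisfy $\zeta\ge\max\{|I|,n^{-1}\log(p-1)\}$. Suppose that the difference quotients of $q_0$ on $[u-\zeta/2,v+\zeta/2]$ lie in $[\Lambda_0,M\Lambda_0]$, where $\Lambda_0>0$. Then some model (1) on $(0,1)$ has $S=\{1,j\}$, $\Lambda(I)\in[\Lambda_0,M\Lambda_0]$, and*

$$\inf_I\beta_0^{(j)}\ge\frac{\Lambda(I)\sigma_I}{4M}\Big\{\frac{\log(p-1)}n\Big\}^{1/2},\qquad \mathrm{pr}(\check S=S)\le(p-1)^{-1/4}.$$

*(ii) (depth in the tail) Let $2\le s<p$ and $N_s=\binom{p-1}{s-1}$, and suppose that $\tau_*=\log N_s/(8n\log s)<1$. For every $A>0$ there is a set $S$ of size $s$ such that, under the model*

$$Q_Y(\tau\mid Z)=q_0(\tau)-A\,1(\tau\le\tau_*)\sum_{j\in S\setminus\{1\}}(1+Z^{(j)}),$$

*we have $\mathrm{pr}(\check S=S)\le1/4+N_s^{-1/2}$.*

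When $M$ is bounded and $\log p$ has the order of $L$, part (i) shows that the order of (12) cannot be improved. This applies to central and tail intervals alike.

For models of the form in part (ii), Theorem 2 recovers $S$ for large $A$ once $\tau_*$ is replaced by a cutoff of at least $4C_2^2dL/n$. Indeed, $\Lambda(I)$ does not depend on $A$ for intervals below the cutoff. If $d$ has the order of $s$ and $\log(p/s)$ has the order of $L$, the depth reached by the method is thus optimal up to a factor of order $\log s$.

## 3 Remarks

When all relevant covariates are detectable, the final penalized fit amounts to refitting the selected model. The substance of Theorem 2 is that one statistic separates relevant from irrelevant covariates across levels whose noise scales may differ without bound.

Unlike the results of Zheng et al (2015) and Jacobson et al (2026), ours need an interval of levels and do not cover a finite set. Our design conditions also differ from theirs, which allow the covariate bound to grow with $n$. In their regular setting, Jacobson et al (2026) obtain an oracle rate without the factor $\log n$ of Theorem 2(iii). Whenever both sets of conditions hold, that rate transfers to $\hat\beta$ through part (ii).

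The tuning requires bounds on $s$ and on the design constants, or diverging sequences as in Corollary 1. We have not analyzed a data-driven choice, optimized the constants, or studied numerical performance. Theorem 3 does not show that the terms involving $d$ in (10) are necessary, and for fixed $p$ it leaves a gap of order $(\log n)^{1/2}$. Censored responses are not treated.

## Appendix A: Proof of Theorem 1

The constants $c,C>0$ depend only on $\kappa$ and $K$, and not on $C_0$, $C_2$ or $C_3$. Put $\epsilon=(s/d)^{1/2}\le C_0^{-1/2}$. We require $\epsilon$ to be small finitely many times, and this determines $C_0$.

We may generate the data as $Y_i=Q_Y(U_i\mid Z_i)$, where the $U_i$ are independent, uniform on $(0,1)$, and independent of the covariates. Write

$$\beta_k=\beta_0(t_k),\quad q_k=q(t_k),\quad\bar q_k=\bar Z^T\beta_k,\quad D_k=q_{k+1}-q_{k-1},\quad\psi_{ik}=t_k-1(U_i\le t_k).$$

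Call $J_k=(t_{k-1},t_k]$ a cell. For an interval $J$, put $P_Jf=(n|J|)^{-1}\sum_i1(U_i\in J)f(Z_i)$.

By (8), $m\ge13$ and $(dL/n)^{1/2}\le1/m\le2(dL/n)^{1/2}$. We have

$$\sigma_k=\tfrac12\sin(\pi k/m),\qquad h_k=\sin\{\pi/(2m)\}\sin\{\pi(2k-1)/(2m)\}.$$

Hence, for $1\le k<m$ and $|l-k|\le2$,

$$\sigma_k\ge1/m,\qquad\sigma_l\le3\sigma_k,\qquad\sigma_k/(2m)\le h_k,h_{k+1}\le5\sigma_k/m. \tag{13}$$

For $I=[u,v]$, considering whether $I$ contains $1/2$ gives

$$|I|\le\min(v,1-u)\le4\sigma_I^2. \tag{14}$$

We use Bernstein's inequality in the following form (Boucheron et al, 2013, Theorem 2.10). A sum of independent centered variables, each bounded by $b$ in absolute value and with total variance at most $v$, exceeds $(2vx)^{1/2}+bx/3$ with probability at most $e^{-x}$.

Let $V^0_{i,kl}$ be (4) with $\beta_k,\beta_l$ in place of the pilots, and put $\xi_{i,kl}=V^0_{i,kl}-Z_i^T\theta_{kl}$.

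**Lemma 1.** *With probability at least $1-1/n$, the following hold. For $J$ equal to $(0,1]$ or any cell, and all $\delta\in\mathbb R^p$,*

$$|P_J(Z^T\delta)_+-E(Z^T\delta)_+|\le C\{L/(n|J|)\}^{1/2}\|\delta\|_1. \tag{15}$$

*For $1\le k<m$ and $j\ge2$,*

$$\Big\|\sum_i\psi_{ik}Z_i\Big\|_\infty\le5\sigma_k(nL)^{1/2},\qquad\Big\|\sum_ia_{ij}\psi_{ik}Z_i\Big\|_\infty\le5\|a_j\|_\infty\sigma_k(nL)^{1/2}. \tag{16}$$

*For $k<l$ in $\mathcal G$ and $j\ge2$,*

$$\Big|\sum_ia_{ij}\xi_{i,kl}\Big|\le C\|a_j\|_\infty\sigma_{kl}(nL)^{1/2}(q_l-q_k). \tag{17}$$

*Proof.* Take $x=4L$ in every concentration inequality.

For (15), condition on the $U_i$, and let $N$ be the number of them in $J$. Symmetrization and the contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12) bound the expectation of

$$\sup_{\|\delta\|_1\le1}\Big|\sum_{U_i\in J}(Z_i^T\delta)_+-NE(Z^T\delta)_+\Big|$$

by four times the expected maximum norm of a Rademacher sum of these $Z_i$. By C1, this is at most $4\{2N\log(2p)\}^{1/2}$. The bounded differences inequality adds at most $(Nx/2)^{1/2}$. Since $n|J|\ge dL/2$ by (13), Bernstein's inequality gives $\big|N-n|J|\big|\le C(n|J|L)^{1/2}$. Together these prove (15).

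For (16), condition on the covariates. The $\psi_{ik}$ are centered, bounded by 1, and have variance $\sigma_k^2$. The claim follows from $L\le\sigma_k(nL)^{1/2}$ and $8^{1/2}+4/3<5$.

For (17), put $g=\beta_l-\beta_k$ and $G_i=Z_i^Tg$, so that $0\le G_i\le s^{1/2}\|g\|$. Let $Y_i^*$ be the point of $[Z_i^T\beta_k,Z_i^T\beta_l]$ nearest to $Y_i$. Direct calculation gives

$$V^0_{i,kl}=Y_i^*-t_kZ_i^T\beta_k-(1-t_l)Z_i^T\beta_l.$$

Integrating over $U_i$ shows that $E(V^0_{i,kl}\mid Z_i)=Z_i^T\theta_{kl}$. Thus $\xi_{i,kl}=Y_i^*-E(Y_i^*\mid Z_i)$, and $|\xi_{i,kl}|\le G_i$.

The variable $Y_i^*$ equals the lower endpoint when $U_i\le t_k$ and the upper endpoint when $U_i\ge t_l$. By (14), its conditional variance is at most $\min(t_l,1-t_k)G_i^2\le4\sigma_{kl}^2G_i^2$. Bernstein's inequality, C2(ii) and $sL\le n$ give $\sum_iG_i^2\le Cn\|g\|^2$. A second application, conditional on the covariates, bounds the left side of (17) by

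$$C\|a_j\|_\infty\|g\|\{\sigma_{kl}(nL)^{1/2}+s^{1/2}L\}.$$

Now use (9) and $(sL/n)^{1/2}\le1/m\le\sigma_{kl}$.

Since $m^2\le n$, we have excluded fewer than $10np^2$ events, each of probability at most $(np)^{-4}$. ∎

We work on this event from now on. Let $\mathcal C=\{\delta:\|\delta\|_1\le4s^{1/2}\|\delta\|\}$. Condition C2(i) applies on $\mathcal C$ because $d\ge16s$. Applying (15) to $\pm\delta$ gives, for $\delta\in\mathcal C$ and $J$ as in Lemma 1,

$$|P_J(Z^T\delta)_\pm-E(Z^T\delta)_\pm|\le C\epsilon\|\delta\|. \tag{18}$$

For small $\epsilon$, (9) and (18) imply, for $t_k<t_l$ in $\Delta$,

$$\tfrac12(q_l-q_k)\le P_J\{Z^T(\beta_l-\beta_k)\}\le2(q_l-q_k). \tag{19}$$

For $t_l\in\Delta$, put $y_{il}=Y_i-Z_i^T\beta_l$. This is nonnegative when $U_i>t_l$ and nonpositive otherwise. We obtain a version of the identity of Knight (1998) that allows ties:

$$\rho(y_{il}-Z_i^T\delta;t_l)-\rho(y_{il};t_l)=-\psi_{il}Z_i^T\delta+B_{il}(\delta). \tag{20}$$

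Here $B_{il}(\delta)=(Z_i^T\delta-y_{il})_+$ if $U_i>t_l$, and $B_{il}(\delta)=(y_{il}-Z_i^T\delta)_+$ otherwise.

If $k'>l$, $t_{k'}\in\Delta$ and $U_i\in J_{k'}$, then $0\le y_{il}\le Z_i^T(\beta_{k'}-\beta_l)$. By (18) and (19), for $\delta\in\mathcal C$,

$$\sum_{U_i\in J_{k'}}B_{il}(\delta)\ge nh_{k'}\{E(Z^T\delta)_+-C\epsilon\|\delta\|-2(q_{k'}-q_l)\}. \tag{21}$$

In the same way, if $t_{l-1}\in\Delta$,

$$\sum_{U_i\in J_l}B_{il}(\delta)\ge nh_l\{E(Z^T\delta)_--C\epsilon\|\delta\|-2(q_l-q_{l-1})\}. \tag{22}$$

These two inequalities take the place of a lower bound on the density.

**Lemma 2.** *(a) If $t_{k-1},t_{k+1}\in\Delta$, then $\delta_k=\tilde\beta_k-\beta_k$ satisfies*

$$\|\delta_k\|_1\le Cs^{1/2}D_k,\qquad\sum_iB_{ik}(\delta_k)\le Cn\sigma_kD_k/m.$$

*(b) If $t_{k-2},t_{k+2}\in\Delta$, then $\bar q_{k-2}\le\bar Z^T\tilde\beta_k\le\bar q_{k+2}$.*

*Proof.* Let $|l-k|\le2$, $t_l\in\Delta$ and $\delta=\tilde\beta_k-\beta_l$. Note that

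$$W_n(\beta;t_k)=W_n(\beta;t_l)+(t_k-t_l)\sum_i(Y_i-Z_i^T\beta).$$

By (13) and (16), $\|\sum_i\psi_{il}Z_i\|_\infty\le\mu_k/2$. Comparing (3) at $\tilde\beta_k$ and $\beta_l$, and using (20), we get

$$\sum_iB_{il}(\delta)-n(t_k-t_l)\bar Z^T\delta\le\tfrac12\mu_k(3\|\delta_S\|_1-\|\delta_{S^c}\|_1).$$

Consequently, whenever $(t_k-t_l)\bar Z^T\delta\le0$, we have $\delta\in\mathcal C$ and

$$\sum_iB_{il}(\delta)+n|t_k-t_l|\,|\bar Z^T\delta|\le45\epsilon(n\sigma_k/m)\|\delta\|. \tag{23}$$

For (a), take $l=k$. Combining (23) with (22), (21) for $k'=k+1$, and (13) gives

$$\kappa\|\delta_k\|\le E|Z^T\delta_k|\le C\epsilon\|\delta_k\|+CD_k.$$

For small $\epsilon$, this yields $\|\delta_k\|\le CD_k$. Both claims follow from $\delta_k\in\mathcal C$ and (23).

For (b), suppose that $x=\bar q_{k-2}-\bar Z^T\tilde\beta_k>0$. Put

$$\delta=\tilde\beta_k-\beta_{k-2},\qquad\delta'=\tilde\beta_k-\beta_{k-1},\qquad x'=\bar q_{k-1}-\bar q_{k-2}\ge0.$$

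Then $\bar Z^T\delta=-x$ and $\bar Z^T\delta'=-(x+x')$, so (23) applies to both vectors. With $l=k-1$, it gives, by (9), (13) and (19),

$$x+x'\le C\epsilon\|\delta'\|\le C\epsilon(\|\delta\|+2x'/\kappa).$$

For small $\epsilon$, therefore, $x+x'\le C\epsilon\|\delta\|$. With $l=k-2$, (23) and (21) for $k'=k-1$ give

$$E(Z^T\delta)_+\le C\epsilon\|\delta\|+4x'\le C\epsilon\|\delta\|.$$

By (18) with $J=(0,1]$, we also have $-E(Z^T\delta)\le x+C\epsilon\|\delta\|$. Hence

$$\kappa\|\delta\|\le E|Z^T\delta|=2E(Z^T\delta)_+-E(Z^T\delta)\le C\epsilon\|\delta\|.$$

For small $\epsilon$ this forces $\delta=0$, contradicting $x>0$. The upper bound follows by reversing signs, taking $l=k+1$ and $l=k+2$, and using (22) in place of (21). ∎

**Lemma 3.** *For $j\ge2$, $\|a_j\|_\infty\le C$ and $\|n^{-1}\sum_ia_{ij}Z_i-e_j\|_\infty\le C/R$.*

*Proof.* Condition C2(i) implies $\|\delta\|\le\kappa^{-1}E|Z^T\delta|+\|\delta\|_1/R$ for every $\delta$. By (15) and $(L/n)^{1/2}\le1/R$,

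$$\delta^{(j)}\le(\kappa n)^{-1}\sum_i|Z_i^T\delta|+(C/R)\|\delta\|_1.$$

The right side is the support function of the compact convex set

$$\Big\{n^{-1}\sum_ia_iZ_i+z:\ \|a\|_\infty\le1/\kappa,\ \|z\|_\infty\le C/R\Big\}.$$

By the separation theorem, this set contains $e_j$. The minimum defining $a_j$ is thus at most $1/\kappa+C$. ∎

To finish the proof of Theorem 1, decompose $\hat\theta_{kl}^{(j)}-\theta_{kl}^{(j)}$ as

$$\Big(e_j-n^{-1}\sum_ia_{ij}Z_i\Big)^T(\tilde\theta_{kl}-\theta_{kl})+n^{-1}\sum_ia_{ij}\xi_{i,kl}+n^{-1}\sum_ia_{ij}(V_{i,kl}-V^0_{i,kl})\equiv\mathrm I+\mathrm{II}+\mathrm{III}.$$

For the term I, Lemma 2(a) and (9) give $\|\tilde\beta_{k'}-\beta_0(\tau)\|_1\le Cs^{1/2}D_{k'}$ for $\tau\in J_{k'}$ and $k<k'\le l$. Integrating and using (13) and Lemma 3,

$$|\mathrm I|\le\frac{Cs^{1/2}\sigma_{kl}}{Rm}(q_{l+1}-q_k)\le C\frac dR\Big(\frac Ln\Big)^{1/2}\sigma_{kl}(q_{l+1}-q_k).$$

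For the term II, (17) and Lemma 3 give $|\mathrm{II}|\le C\sigma_{kl}(L/n)^{1/2}(q_l-q_k)$.

For the term III, use (20) and $B_{ik}\ge0$. The contribution of level $t_k$ is at most

$$n^{-1}\Big\|\sum_ia_{ij}\psi_{ik}Z_i\Big\|_\infty\|\delta_k\|_1+n^{-1}\|a_j\|_\infty\sum_iB_{ik}(\delta_k)\le C\sigma_kD_k/m,$$

by (16) and Lemmas 2(a) and 3. Level $t_l$ is treated in the same way. Altogether,

$$|\hat\theta_{kl}^{(j)}-\theta_{kl}^{(j)}|\le C\{\nu\sigma_{kl}(q_{l+1}-q_{k-1})+m^{-1}(\sigma_kD_k+\sigma_lD_l)\}.$$

Finally, Lemma 2(b) and (19) show that, for $k\le l$ in $\mathcal G$,

$$\tfrac12(q_{l+1}-q_{k-1})\le\hat D_{kl}\le2(q_{l+5}-q_{k-5}).$$

Both assertions of Theorem 1 follow. ∎

## Appendix B: Proofs of Theorem 2 and Corollary 1

We need one more fact about the grid. If $\tau=\sin^2\vartheta$, then $d\tau/d\vartheta=2\sigma(\tau)$, and $\sigma$ is 1-Lipschitz in $\vartheta$. Hence the cell containing $\tau$ and its neighbors each have length at most

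$$C\{\sigma(\tau)+1/m\}/m. \tag{24}$$

*Proof of Theorem 2(i).* Work on the event of Theorem 1. For $j\notin S$, every $\theta_{kl}^{(j)}$ is zero, so $T_j\le C_1\le\gamma$ and $w_{n,j}\ge1$. By C1, $W_n$ is Lipschitz in $\beta^{(j)}$ with constant $n\max(\tau,1-\tau)<\lambda$. Setting a nonzero $\beta^{(j)}$ to zero therefore strictly decreases $W_{n,\lambda}$. This proves the claims about irrelevant covariates.

Now let $j$ satisfy (11) with $I=[u,v]$, and put $D=q(v)-q(u)$. Then $|I|\ge C_2\sigma_I/(2m)$, and (14) gives $\sigma_I\ge1/m$. By (24), every cell meeting $I$ has length at most $C\sigma_I/m$.

For large $C_2$, each outer third of $I$ thus contains at least $cm|I|/\sigma_I\ge1$ nonoverlapping blocks of ten consecutive cells. The increments of $q$ over these blocks sum to at most $D$. We can therefore find a block $[t_{k-5},t_{k+5}]$ in the first third and a block $[t_{l-5},t_{l+5}]$ in the last third, each with increment at most $C\sigma_ID/(m|I|)$. Then $k,l\in\mathcal G$, $t_l-t_k\ge|I|/3$, and

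$$r_{kl}\le D\Big\{\nu\sigma_I+\frac{C\sigma_I^2}{m^2|I|}\Big\}\le C|I|\,b_n(I).$$

For large $C_2$, (11) gives $|\theta_{kl}^{(j)}|>C_2\gamma|I|b_n(I)/3\ge6\gamma r_{kl}$. By Theorem 1,

$$|\hat\theta_{kl}^{(j)}|>6\gamma r_{kl}-\gamma\hat r_{kl}\ge2\gamma\hat r_{kl}.$$

Thus $T_j>2\gamma$, so $j\in\hat S$ and $w_{n,j}=0$.

*Proof of Theorem 2(ii).* By the proof of (i), all minimizers of $W_{n,\lambda}(\cdot\,;\tau)$ are supported on $S$, and the penalty vanishes on such vectors. The two sets of minimizers are therefore equal for every $\tau$.

*Proof of Theorem 2(iii).* Apply Lemma 1 to the submodel with covariates $Z_S$, replacing $(p,d,R)$ by $(s,C_0s,(C_0s)^{1/2})$. Conditions C1–C2 and (8) still hold, and now $L=\log(ns)\le2\log n$. This excludes a further event of probability at most $1/n$. In the rest of this proof the grid is that of the submodel.

Let $\tau\in J_{k+1}$. For large $C_3$, (24) and $\tau\pm\eta(\tau)\in\Delta$ show that both neighboring cells exist and that

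$$[t_{k-1},t_{k+2}]\subset[\tau-\eta(\tau),\tau+\eta(\tau)].$$

Let $b$ be an oracle estimator at $\tau$, and put $\delta=b-\beta_k\in\mathcal C$. From $W_n(b;\tau)\le W_n(\beta_k;\tau)$, (20), (16) and (18),

$$\sum_iB_{ik}(\delta)\le\sum_i\psi_{ik}Z_i^T\delta+n(\tau-t_k)\bar Z^T\delta\le nh_{k+1}E(Z^T\delta)_++C\epsilon(n\sigma_k/m)\|\delta\|.$$

Bound the left side from below by (22) and by (21) with $k'=k+1$ and $k'=k+2$. The term $nh_{k+1}E(Z^T\delta)_+$ cancels, and (13) leaves

$$\kappa\|\delta\|\le E|Z^T\delta|\le C\epsilon\|\delta\|+C(q_{k+2}-q_{k-1}).$$

For small $\epsilon$, this and (9) give $\|b-\beta_0(\tau)\|\le C(q_{k+2}-q_{k-1})$. Part (ii) transfers the bound to $\hat\beta(\tau)$. ∎

*Proof of Corollary 1.* Condition C2 holds for every $R$ by compactness of the unit sphere. For large $n$, (8) holds and $\gamma\ge C_1$.

The function $q$ is left-continuous by monotone convergence, and hence so is $\beta_0$ by (9). For each $j\in S\setminus\{1\}$, there is therefore a fixed interval $I\subset\Delta$ on which $\beta_0^{(j)}$ has one sign and is bounded away from zero. Since $\gamma b_n(I)=O\{\gamma(dL/n)^{1/2}\}\to0$, condition (11) eventually holds, and Theorem 2 applies.

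The monotone function $q$ has a continuity point $\tau$ in the interior of $I$. At that point, Theorem 2(iii) gives $\hat\beta^{(j)}(\tau)\to\beta_0^{(j)}(\tau)\ne0$ in probability. This proves the last assertion. ∎

## Appendix C: Proofs of Theorem 3 and Proposition 1

*Proof of Theorem 3(i).* Put $\eta_0=\frac12\{u(1-v)\log(p-1)/n\}^{1/2}$. Since $u(1-v)\le\zeta$, we have $\eta_0\le\zeta/2$. Let $\phi_\pm$ be the increasing piecewise linear maps through

$$(0,0),\quad(u,u\pm\eta_0),\quad(v,v\pm\eta_0),\quad(1,1).$$

Under the law $P_j$, $2\le j\le p$, let $U^*=\phi_\pm(U)$ when $Z^{(j)}=\pm1$, and let $Y=q_0(U^*)$. The conditional quantile $q_0\{\phi_\pm(\tau)\}$ is affine in $Z^{(j)}$, so (1) holds on $(0,1)$. For $\tau\in I$,

$$\beta_0^{(j)}(\tau)=\frac{q_0(\tau+\eta_0)-q_0(\tau-\eta_0)}2,\qquad q(\tau)=\frac{q_0(\tau+\eta_0)+q_0(\tau-\eta_0)}2.$$

Hence $\Lambda_0\le\Lambda(I)\le M\Lambda_0$ and $\inf_I\beta_0^{(j)}\ge\eta_0\Lambda_0$. Since $|I|\le\zeta$, we have $\sigma_I^2\le v(1-u)\le4u(1-v)$. This gives the stated signal bound.

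Let $P_0$ be the law under which $U^*$ is uniform and independent of $Z$. Given $Z^{(j)}=\pm1$, the squared density of $U^*$ under $P_j$ has integral

$$1+\frac{\eta_0^2}{u\pm\eta_0}+\frac{\eta_0^2}{1-v\mp\eta_0}\le1+\frac{2\eta_0^2}{u(1-v)}=1+\frac{\log(p-1)}{2n}.$$

The likelihood ratio of $n$ copies of $(Z,U^*)$ thus has second moment at most $(p-1)^{1/2}$ under $P_0$. The events $\{\check S=\{1,j\}\}$ are disjoint, so one of them has $P_0$-probability at most $1/(p-1)$. By the Cauchy–Schwarz inequality, its $P_j$-probability is at most $(p-1)^{-1/4}$.

*Proof of Theorem 3(ii).* The displayed function is nondecreasing and left-continuous in $\tau$, so it defines a model. Generate all $N_s$ models from the same variables $(Z_i,U_i)$, and let $N$ count the indices with $U_i\le\tau_*$.

As $S$ varies, only these $N$ responses change, and each takes at most $s$ values. Given the $(Z_i,U_i)$ and any randomization in the rule, $\check S$ is therefore correct for at most $s^N$ sets. By Markov's inequality, $N\le4n\tau_*$ with probability at least $3/4$, and in that case $s^N\le N_s^{1/2}$. The success probability averaged over $S$ is thus at most $1/4+N_s^{-1/2}$. ∎

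*Proof of Proposition 1.* For $\tau>1-1/n$, the unpenalized slope is half the difference between the maxima of the two groups. This difference converges in distribution to a difference of independent Gumbel variables, which has no atom at zero. Hence $w_{n,2}=O_p(1)$ and $\lambda_nw_{n,2}=o_p(n^{1/2})$.

Let $\omega_i=1$ if the rank of $Y_i$ exceeds $n/2$, and $\omega_i=-1$ otherwise. Suppose that a penalized minimizer at $\tau=1/2$ has zero slope. Its intercept is then a sample median, and at most one residual vanishes. The subgradient condition for the slope gives

$$\Big|\sum_i\omega_iZ_i^{(2)}\Big|\le2\lambda_nw_{n,2}+2.$$

The sum consists of $n$ independent fair signs. By the central limit theorem, the probability of this event tends to zero. ∎
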